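# How Many Bits Does Bit Centering Need? A Tight Tradeoff for High-Accuracy Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit centering stores a model as a full-precision center plus a low-precision offset, and moves the center only occasionally. De Sa et al. used it to build HALP, which converges linearly on strongly convex finite sums with $\log_2(\kappa\sqrt d)+O(1)$ bits per coordinate, where $\kappa$ is the condition number and $d$ is the dimension. Their theorem does not say whether this width is necessary, or what is possible below it. We show that the same guarantee holds with $\frac12\log_2\kappa+O(1)$ bits per coordinate, and that this is optimal up to an additive constant. We then show that, at every width $b\ge4$, the optimal number of centerings for relative accuracy $\epsilon$ is

$$
\Theta\left(1+\frac{\log(1/\epsilon)}{\log\big(1+(4^b/\kappa)^{1/3}\big)}\right).
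$$

At small widths, the upper bound comes from a dithered method that re-centers on overflow and has the gradient complexity of SVRG. The lower bound holds in high dimension for all randomized first-order methods, even with arbitrary number formats and unlimited memory.

## 1 Introduction

We study training problems of the form

$$
\text{minimize } f(w)=\frac1N\sum_{i=1}^N f_i(w)\quad\text{over } w\in\mathbb R^d. \tag{1}
$$

Throughout, each $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. We write $\kappa=L/\mu$, let $w^*$ be the minimizer, and set $\operatorname{gap}(w)=f(w)-f(w^*)$.

A model kept in one fixed low-precision format cannot approach $w^*$ arbitrarily closely. The HALP algorithm of De Sa et al. [1] gets around this by running SVRG [2] on a $b$-bit offset from a full-precision center, which it moves once per epoch. Their main result, Theorem 2 of [1], states that for $0<\gamma<1$, the output after $K$ suitably long epochs satisfies

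$$
\mathbb E\operatorname{gap}(\tilde w_{K+1})\le\gamma^K\operatorname{gap}(\tilde w_1), \tag{2}
$$

provided that

$$
b>1+\log_2\Big(1+\sqrt{2\kappa^2d(1+\gamma)/\gamma^2}\Big).
$$

For $\kappa=10^4$, $d=10^6$ and $\gamma=1/2$, this asks for 27 bits, well above the 8 or 16 that motivate the method. We therefore ask how many bits (2) really requires, and how much more often the center must move when fewer are available.

| Method | Bits per coordinate of the offset | Centerings |
|---|---|---|
| HALP [1] | $\log_2(\kappa\sqrt d)+O(1)$ | $O(\log\frac1\epsilon)$ |
| **Algorithm 1**, plain format | $\frac12\log_2(\kappa d)+O(1)$ | $O(\log\frac1\epsilon)$ |
| **Algorithm 1**, packed format | $\frac12\log_2\kappa+O(1)$ | $O(\log\frac1\epsilon)$ |
| **Algorithm 2**, stochastic rounding | any $b\ge4$ | $O\big((1+(\kappa/4^b)^{1/2})\log\frac1\epsilon\big)$ |
| **Algorithm 2**, dithered rounding | any $b\ge4$ | $O\big((1+(\kappa/4^b)^{1/3})\log\frac1\epsilon\big)$ |
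| **Lower bound**, any format | any $b\ge1$ | $\Omega\big((\kappa/4^b)^{1/3}\log\frac1\epsilon\big)$ |

*Table 1. Cost of reducing the expected gap from a bound $\Delta$ to $\epsilon\Delta$. Every algorithm listed uses $O((N+\kappa)\log(1/\epsilon))$ component gradients. The width refers to the offsets at which gradients are evaluated. Algorithm 2 also keeps a wider accumulator.*

We answer both questions in three steps, summarized in Table 1.

- Section 3 obtains (2), under the same assumptions, with $\frac12\log_2\kappa+O(1)$ bits per coordinate. In the example above, this is 14 bits.
- Section 4 removes the dependence of the width on the problem. For any $b\ge4$, one full gradient, $O(\kappa)$ stochastic steps and $O(1+(\kappa/4^b)^{1/3})$ centerings halve the bound on the gap.
- Section 5 proves that both the width in Section 3 and the tradeoff in Section 4 are optimal.

## 2 Related work

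The closest work is HALP [1]. Ghadikolaei and Magnússon [3] extend its adaptive grids to quantized gradients, and their sufficient width is again $\log_2(\kappa\sqrt d)+O(1)$. Li and De Sa [4] prove dimension-free bounds for low-precision SGD, using additional $\ell_1$ assumptions and a fixed format with an accuracy floor. Khaled and Richtárik [5] show that gradient descent reaches a neighborhood of the solution when its iterates are compressed with relative variance $O(1/\kappa)$. Our warmup combines their mechanism with bit centering and the norm-scaled rounding of QSGD [6]. The main new results are in Sections 4 and 5.

Lower bounds for quantized optimization have usually restricted the oracle's answers, as in Mayekar and Tyagi [7], or studied a particular iteration, as Kim and Park [8] do for stochastically rounded gradient descent on a fixed grid. We restrict only the query points, and we let the algorithm redesign its grid. We know of no earlier lower bound on how often it must do so. Our construction builds on Nesterov's chain [9], randomly hidden directions [10], and the wall functions that Bubeck et al. [11] use against parallel algorithms. Parallel lower bounds do not apply directly, because the queries between two centerings are adaptive and range over exponentially many points.

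The exponent $1/3$ in our upper bound comes from acceleration with a ball oracle, due to Carmon et al. [12]. ReSQue [13] combines that technique with randomized smoothing. Subtractive dithering [14] produces an error independent of its input, and Hegazy et al. [15] observed that compression with an exact error distribution can implement smoothing. Our loop structure is related to gradient sliding [16], and our treatment of unfinished rounds to momentum damping [17]. We give a direct analysis that loses no logarithmic factors.

## 3 Warmup: Re-scaling at every step

HALP sizes its grid to cover a radius $\|\nabla f(\tilde w)\|/\mu$ in every coordinate. This radius can exceed the relevant distance $\sqrt{\operatorname{gap}(\tilde w)/\mu}$ by a factor of order $\sqrt\kappa$. Reserving it separately for each coordinate costs another factor $\sqrt d$. We remove the two losses by changing the scale and the representation.

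**Representation.** As in [1], a low-precision vector is $\delta n$, where $\delta$ is one shared scalar and $n\in\mathbb Z^d$. The *plain* format is ordinary fixed point, with $\|n\|_\infty\le2^{b-1}-1$. For $b\ge4$, the *packed* format allows any $n$ in

$$
\mathcal Z_b=\{n\in\mathbb Z^d:\|n\|_1\le2^{b-3}d\}.
$$

Every such vector fits in $bd$ bits by a Golomb–Rice code. Write $|n_j|=2^{b-3}c_j+r_j$ with $0\le r_j<2^{b-3}$. The signs and remainders take $(b-2)d$ bits. Since $\sum_jc_j\le d$, writing the $c_j$ in unary with terminators takes at most $2d$ more. A dot product with $n$ thus costs one fixed-width dot product and $O(d)$ integer additions.

**Quantization.** Let $Q_\delta$ denote unbiased stochastic rounding to $\delta\mathbb Z^d$. It moves each coordinate by at most $\delta$ and satisfies

$$
\mathbb EQ_\delta(u)=u,\qquad \mathbb E\|Q_\delta(u)-u\|^2\le d\delta^2/4. \tag{3}
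$$

Define $\bar Q(0)=0$, and otherwise let $\bar Q(u)=Q_\delta(u)$ with

$$
\delta=\frac{\|u\|_1}{(2^{b-3}-1)d}\ \ \text{(packed)},\qquad
\delta=\frac{\|u\|_\infty}{2^{b-1}-1}\ \ \text{(plain)}.
$$

In both cases the result is representable without saturation.

**Algorithm.** Algorithm 1 uses this quantizer in HALP. As in the theorem of [1], each update is formed exactly and then rounded.

> **Algorithm 1: Bit centering with per-step scaling**
>
> For $k=1,\dots,K$:
> 1. Compute $\tilde g=\nabla f(\tilde w_k)$ and set $z_0=0$.
> 2. For $t=1,\dots,T$, draw $i$ uniformly and set
>    $$z_t=\bar Q\big(z_{t-1}-\alpha(\nabla f_i(\tilde w_k+z_{t-1})-\nabla f_i(\tilde w_k)+\tilde g)\big).$$
> 3. Set $\tilde w_{k+1}=\tilde w_k+z_t$ for a uniform $t\in\{0,\dots,T-1\}$.

**Theory.** The guarantee of HALP survives at the smaller width. All proofs are in the appendix.

**Theorem 1.** *Let $0<\gamma<1$, $\alpha=\gamma/(16L)$ and $T\ge32\kappa/\gamma^2$. Algorithm 1 satisfies (2) for every $K$ if*

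$$
b\ge3+\log_2\Big(1+\frac{10\sqrt\kappa}{\gamma}\Big)\ \ \text{(packed)}
\qquad\text{or}\qquad
b\ge1+\log_2\Big(1+\frac{10\sqrt{\kappa d}}{\gamma}\Big)\ \ \text{(plain)}.
$$

## 4 High accuracy at any bit width

Now suppose that $b$ is fixed and $4^b\ll\kappa$. We keep one full gradient per epoch, but divide the epoch into *rounds*, each with its own center.

**Re-centering on overflow.** The following intuition guides the design. When the gap is $\Delta$, the solution lies within a distance of about $R=\sqrt{\Delta/\mu}$, and unbiased perturbations of norm about $\sqrt{\Delta/L}$ are affordable. A packed grid with that resolution covers a ball of radius $r\approx2^b\sqrt{\Delta/L}$. Ball acceleration suggests that $(R/r)^{2/3}=(\kappa/4^b)^{1/3}$ well-placed balls should suffice. We place the centers using momentum, and end a round early whenever its offset leaves the ball.

**Quantization.** We use one of two rules to turn an offset $z$ into an integer vector $n$ and a rounded offset $\hat z$. They are indexed by the root $p$ that they achieve.

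- *Stochastic rounding* ($p=2$): set $\hat z=\delta n=Q_\delta(z)$.
- *Dithered rounding* ($p=3$): take a fresh uniform $\theta\in[-\frac12,\frac12]^d$, let $n$ be the integer vector nearest to $z/\delta+\theta$, and set $\hat z=\delta(n-\theta)$.

**Algorithm.** Let $\Delta\ge\operatorname{gap}(\tilde w_1)$ be a known positive bound. For example, $\|\nabla f(\tilde w_1)\|^2/(2\mu)$ is one. Set

$$
m=\big\lceil(4^{6-b}\kappa)^{1/p}\big\rceil,\quad \tau=\frac1m,\quad
\alpha=\frac{\tau}{32L},\quad T=\Big\lceil\frac{64\kappa}{m}\Big\rceil,\quad S=16mT.
$$

In epoch $k$, set

$$
\Delta_k=2^{1-k}\Delta,\qquad
\delta^2=\frac{\tau^{3-p}\Delta_k}{4Ld},\qquad
\delta_a^2=\frac{\tau^2\Delta_k}{64Ld},\qquad
r=2^{b-4}\delta\sqrt d .
$$

> **Algorithm 2: Bit centering on overflow**
>
> For $k=1,\dots,K$:
> 1. Compute $\tilde g=\nabla f(\tilde w_k)$ and set $x=v=\tilde w_k$.
> 2. Until the epoch has taken $S$ steps, run the following round.
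>    - **Center.** Set $y=(1-\tau)x+\tau v$ and $z=0$.
>    - **Step.** Set $q=y+\hat z$, draw $i$ uniformly, and update
>      $$z\leftarrow Q_{\delta_a}\big(z-\alpha(\nabla f_i(q)-\nabla f_i(\tilde w_k)+\tilde g)\big).$$
>      Repeat until $\|z\|>r$, the round has taken $T$ steps, or the epoch has taken $S$ steps.
>    - **Finish.** Set $v\leftarrow v+z/(2\tau)$. Draw $\ell$ uniformly from $\{1,\dots,T\}$. If the round had an $\ell$-th step, replace $x$ by the value of $y+z$ just before that step.
> 3. Let $\tilde w_{k+1}$ be a uniformly chosen one of the epoch's $S$ points $q$.

The random selections can be drawn in advance, so no history needs to be stored.

**Theory.** The next theorem imposes no relation between $b$, $\kappa$ and $d$.

**Theorem 2.** *Let $b\ge4$ and $p\in\{2,3\}$. In Algorithm 2, every integer vector $n$ lies in $\mathcal Z_b$. Each epoch has $S\le1104\kappa$ steps and at most $29m$ rounds in expectation, and*

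$$
\mathbb E\operatorname{gap}(\tilde w_{K+1})\le2^{-K}\Delta.
$$

*At the start of every step, the accumulator $z$ fits the packed format of width $b+1+\lceil\frac{p-1}{2}\log_2m\rceil$.*

**Implementation.** Unlike Algorithm 1, this method accumulates at a greater width than it uses to evaluate gradients. For constant $b$, the accumulator takes $\frac14\log_2\kappa+O(1)$ bits per coordinate when $p=2$, and $\frac13\log_2\kappa+O(1)$ when $p=3$.

With $p=2$, all the points $q$ in a round lie on one integer grid. With $p=3$, they are also shifted by the dithers. These are real vectors, but they are independent of the problem and can be drawn before the round begins. Under either rule, only the $bd$ bits of $n$ carry information learned during the round into $q$.

## 5 Optimality

To rule out better algorithms, we use a model that permits much more than either method above.

**Model.** A *$b$-bit format* is a pair $(W,C)$, where $W\subseteq\mathbb R^d$ is a subspace and $C\subset\mathbb R^d$ is a codebook with $|C|\le2^{bd}$. It represents the points

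$$
w+\delta c,\qquad w\in W,\quad\delta\in\mathbb R,\quad c\in C.
$$

Thus $W$ is spanned by the full-precision vectors fixed when the format is chosen, and the scale may change freely.

A *$(b,P,M)$-method* is a randomized algorithm that makes at most $M$ queries, each at a point represented by its current format, where $\dim W\le P$. A query returns the exact values and gradients of all the $f_i$. At any time, the method may choose a new format using everything it has seen. Each such choice, including the first, is a *centering*. Memory, computation and the final output are unrestricted.

HALP and Algorithm 1 have $P=1$ and use one centering per epoch. Algorithm 2 uses one per round, with $W$ spanned by $\tilde w_k$, $y$ and any dithers for that round. When $2^d\ge T$, the dithers can instead be included in $C$ at the cost of one more bit.

**Theory.** Write

$$
\lambda=(4^b/\kappa)^{1/3}.
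$$

**Theorem 3.** *Fix $\kappa\ge2$ and integers $b,P,M\ge1$ and $K\ge0$. For all sufficiently large $d$, there is a distribution over problems (1), with $N=1$, condition number at most $\kappa$, and a common value $\Delta=\operatorname{gap}(0)>0$, with the following property. The output $\hat w$ of any $(b,P,M)$-method that uses at most $K$ centerings satisfies*

$$
\operatorname{gap}(\hat w)\ge\frac{\Delta}{6}(1+30\lambda)^{-6K}
$$

*with probability at least $0.9$.*

The hard objective hides a chain of random directions. A codebook chosen before a direction is known misses it by an angle of order $2^{-b}$, so any move along that direction also produces a move orthogonal to it. The objective uses this orthogonal component to keep the next direction hidden until the format changes.

Theorem 3 shows that the width in Theorem 1 is optimal. Suppose a method achieves (2) with $\gamma=1/2$ for all $K$ and $d$, using one centering per epoch and budgets $P,M$ independent of $d$. Then $0.15(1+30\lambda)^{-6K}\le2^{-K}$ for every $K$. Hence $30\lambda\ge2^{1/6}-1$, which gives

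$$
b\ge\tfrac12\log_2\kappa-12.
$$

By Theorem 1, any $b\ge\frac12\log_2\kappa+8$ suffices.

We can also state the whole tradeoff. Consider methods that are given $\mu$, $L$ and $\Delta\ge\operatorname{gap}(0)$, and must achieve $\mathbb E\operatorname{gap}(\hat w)\le\epsilon\Delta$. Let $K^*(\kappa,b,\epsilon)$ be the infimum of their worst-case expected number of centerings. The worst case ranges over all dimensions and all problems (1). The budgets $P,M$ may be arbitrarily large, but must be independent of $d$.

**Corollary 4.** *For $\kappa\ge2$, $b\ge4$ and $0<\epsilon\le10^{-3}$,*

$$
K^*(\kappa,b,\epsilon)=\Theta\left(1+\frac{\log(1/\epsilon)}{\log(1+\lambda)}\right),
$$

*with absolute constants. In particular, $K^*=\Theta\big((\kappa/4^b)^{1/3}\log(1/\epsilon)\big)$ when $4^b\le\kappa$.*

## 6 Conclusion

One centering per halving of the error is possible down to a width of $\frac12\log_2\kappa\pm O(1)$ bits per coordinate, and in high dimension no further. Below that width, the gradient complexity of SVRG is still attainable, and the optimal number of centerings per halving is of order $(\kappa/4^b)^{1/3}$. The matching upper bound uses dithering and a wider accumulator. For undithered integer grids, our results leave the exponent between $1/3$ and $1/2$. We have not optimized constants or evaluated the algorithms on hardware.

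## A Proofs

Both upper bounds use the following estimate from the proof of Theorem 1 in [2]. It is also derived in the appendix of [1].

**Lemma 1 (Johnson and Zhang).** *For any $w,\tilde w$ and uniform $i$, the vector $g=\nabla f_i(w)-\nabla f_i(\tilde w)+\nabla f(\tilde w)$ satisfies*

$$
\mathbb Eg=\nabla f(w),\qquad
\mathbb E\|g\|^2\le4L\big(\operatorname{gap}(w)+\operatorname{gap}(\tilde w)\big).
$$

### A.1 Proof of Theorem 1

Combine (3) with $\|u\|_1\le\sqrt d\|u\|$ in the packed case, or with $\|u\|_\infty\le\|u\|$ in the plain case. The assumed width gives

$$
\mathbb E\|\bar Q(u)-u\|^2\le\omega\|u\|^2,\qquad \omega=\frac{\gamma^2}{400\kappa}.
$$

Condition on $\tilde w_k$. Put $z^*=w^*-\tilde w_k$ and $e_t=\mathbb E\operatorname{gap}(\tilde w_k+z_t)$, and write $u_t=z_{t-1}-\alpha g_t$ for the argument of $\bar Q$ at step $t$. Strong convexity gives

$$
\mathbb E\|z_{t-1}\|^2\le2\mathbb E\|z_{t-1}-z^*\|^2+2\|z^*\|^2\le\frac4\mu(e_{t-1}+e_0).
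$$

Lemma 1 gives $\alpha^2\mathbb E\|g_t\|^2\le(e_{t-1}+e_0)/(64\mu)$. By Minkowski's inequality, $\mathbb E\|u_t\|^2\le5(e_{t-1}+e_0)/\mu$. Unbiasedness, convexity and Lemma 1 now yield

$$
\mathbb E\|z_t-z^*\|^2\le\mathbb E\|z_{t-1}-z^*\|^2-2\alpha e_{t-1}+2\alpha\eta(e_{t-1}+e_0),
$$

where

$$
\eta=2L\alpha+\frac{5\omega}{2\alpha\mu}=\frac\gamma8+\frac\gamma{10}\le\frac\gamma4.
$$

Sum over $t$ and use $\|z^*\|^2\le2e_0/\mu$. The average $\bar e=\frac1T\sum_{t=0}^{T-1}e_t$ satisfies

$$
(1-\eta)\bar e\le\Big(\frac1{\alpha\mu T}+\eta\Big)e_0\le\frac{3\gamma}4e_0.
$$

Thus $\bar e\le\gamma e_0$. Since $\bar e$ is the conditional expectation of $\operatorname{gap}(\tilde w_{k+1})$, induction proves (2). ∎

### A.2 Proof of Theorem 2

**Widths and step count.** Before each step, $\|z\|\le r$. Both rounding rules satisfy $|n_j|\le|z_j|/\delta+1$, so

$$
\|n\|_1\le\sqrt d\,r/\delta+d=(2^{b-4}+1)d\le2^{b-3}d.
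$$

Since $\delta/\delta_a=4m^{(p-1)/2}$, we also have $\|z/\delta_a\|_1\le2^{b-2}m^{(p-1)/2}d$. This gives the accumulator width. Finally, $m\le4\sqrt\kappa+1\le5\kappa$, so

$$
1024\kappa\le S\le1024\kappa+16m\le1104\kappa.
$$

**One step.** Normalize $f(w^*)=0$. Fix an epoch and assume inductively that $\mathbb Ef(\tilde w_k)\le\Delta_k$. Put $\nu=\Delta_k/16$, so that $Ld\delta^2/4=\tau^{3-p}\nu$. Define

$$
F(w)=f(w)\quad(p=2),\qquad F(w)=\mathbb E_\theta f(w+\delta\theta)\quad(p=3).
$$

In both cases $F$ is convex and $0\le f\le F\le f+\nu$, by Jensen's inequality and smoothness.

Number the steps of the epoch $t=1,\dots,S$. Let $x_t$ and $w_t$ be the values of $x$ and $y+z$ just before step $t$, and let $w_t^+$ be the value of $y+z$ just after it. Let $q_t$ and $g_t$ be its query point and gradient estimate. Set $u_t=(1-\tau)x_t+\tau w^*$, and let $\mathbb E_t$ condition on the trajectory before the step. We claim that

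$$
F(w_t)\le\mathbb E_tf(q_t),\qquad
\mathbb E_t\langle g_t,w_t-u_t\rangle\ge\mathbb E_tf(q_t)-(1-\tau)F(x_t)-\tau\nu. \tag{4}
$$

For $p=3$, the vector $z/\delta+\theta$ is uniform modulo $\mathbb Z^d$, so $q_t-w_t$ is uniform on $[-\delta/2,\delta/2]^d$. Hence $\mathbb E_tf(q_t)=F(w_t)$ and $\mathbb E_tg_t=\nabla F(w_t)$. Convexity and $F(w^*)\le\nu$ give (4).

For $p=2$, the first claim is Jensen's inequality. For the second, convexity gives

$$
\langle\nabla f(q_t),w_t-u_t\rangle\ge f(q_t)-(1-\tau)f(x_t)-\langle\nabla f(q_t),q_t-w_t\rangle.
$$

By (3), the conditional mean of the last inner product is

$$
\mathbb E_t\langle\nabla f(q_t)-\nabla f(w_t),q_t-w_t\rangle\le Ld\delta^2/4=\tau\nu.
$$

This proves (4). Applying (3) to the accumulator also gives

$$
2\alpha\,\mathbb E_t\langle g_t,w_t-u_t\rangle
\le\|w_t-u_t\|^2-\mathbb E_t\|w_t^+-u_t\|^2+\alpha^2\mathbb E_t\|g_t\|^2+\frac{d\delta_a^2}4. \tag{5}
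$$

**One round.** Within a round, $u_t$ is constant and $y-u_t=\tau(v-w^*)$. Let $D$ be the final value of $z$, and let $v^+=v+D/(2\tau)$. On every sample path,

$$
\begin{aligned}
\sum_{t\in\text{round}}\big(\|w_t-u_t\|^2-\|w_t^+-u_t\|^2\big)
&=-2\tau\langle v-w^*,D\rangle-\|D\|^2\\
&=2\tau^2\big(\|v-w^*\|^2-\|v^+-w^*\|^2\big)-\tfrac12\|D\|^2.
\end{aligned} \tag{6}
$$

Averaging over the independent index $\ell$, the new value $x^+$ of $x$ satisfies

$$
\mathbb E_\ell F(x^+)-F(x)=\frac1T\sum_{t\in\text{round}}\big(F(w_t)-F(x_t)\big). \tag{7}
$$

**One epoch.** Define

$$
A=\frac1S\sum_{t=1}^S\mathbb Ef(q_t),\qquad
X=\frac1S\sum_{t=1}^S\mathbb EF(x_t),\qquad
V=\mathbb E\sum_{\text{rounds}}\|D\|^2.
$$

Sum (7) over the at most $S$ rounds. Using $F\ge0$ and the first part of (4), we obtain

$$
X\le A+\frac TS\,\mathbb EF(\tilde w_k)\le A+\frac{17\tau}{256}\Delta_k. \tag{8}
$$

Next, take expectations in (5) and sum over the deterministic range $t=1,\dots,S$. Apply (4), (6), Lemma 1 and the bound $\mathbb E\|\tilde w_k-w^*\|^2\le2\Delta_k/\mu$. This gives

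$$
2\alpha S\big(A-(1-\tau)X-\tau\nu\big)+\frac V2
\le\frac{4\tau^2}\mu\Delta_k+4L\alpha^2S(A+\Delta_k)+\frac{Sd\delta_a^2}4.
$$

Substitute (8) and divide by $2\alpha S\tau$. Our parameters satisfy

$$
\frac{2\tau}{\alpha\mu S}\le\frac1{16},\qquad
\frac{2L\alpha}\tau=\frac1{16},\qquad
\frac{d\delta_a^2}{8\alpha\tau}=\nu=\frac{\Delta_k}{16}.
$$

Therefore

$$
\frac{15}{16}A+\frac V{4\alpha S\tau}\le\Big(\frac{17}{256}+\frac4{16}\Big)\Delta_k\le\frac{\Delta_k}3. \tag{9}
$$

In particular, $\mathbb Ef(\tilde w_{k+1})=A\le\Delta_k/2$, which completes the induction.

**Counting rounds.** Inequality (9) also gives $V\le\tau^2S\Delta_k/(24L)\le46\kappa\tau^2\Delta_k/L$. Since $r^2=4^{b-5}\tau^{3-p}\Delta_k/L$, the expected number of rounds with $\|D\|>r$ is at most

$$
V/r^2\le11.5\cdot4^{6-b}\kappa\,\tau^{p-1}\le11.5\,m.
$$

At most $S/T=16m$ rounds take $T$ steps, and at most one further round is cut short by the end of the epoch. The expected total is at most $27.5m+1\le29m$. ∎

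### A.3 Proof of Theorem 3

We construct the objective and prove three lemmas about it before considering a method. Set

$$
B=2^{b+3},\qquad \rho=(1+30\lambda)^{-3},\qquad a_j=\rho^j,\qquad \mu=\frac{(1-\rho)^2}{3\rho}.
$$

Any other value of $\mu$ can be obtained by multiplying the objective by a constant. Choose an integer $J>K$ with $\rho^{2(J-K)}\le1/5$, and put $\zeta=a_J(1-\rho)^2/(9B)$.

Let $v_1,\dots,v_J$ be a uniformly random orthonormal family in $\mathbb R^d$. Let $\Pi_k$ be the projection onto the orthogonal complement of $v_1,\dots,v_k$, with $\Pi_0=I$. For a point $w$, write

$$
\xi_j=\langle v_j,w\rangle\quad(j\le J),\qquad \xi_{J+1}=0,\qquad t_j=\xi_j-\xi_{j+1}.
$$

**A norm that measures rounding error.** Let $\chi$ be the even $C^2$ function with $\chi(0)=\chi'(0)=0$ whose second derivative equals $2$ on $[0,\zeta]$, decreases linearly to $0$ on $[\zeta,2\zeta]$, and is $0$ beyond. Then

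$$
\chi(t)=t^2\ \text{ for }|t|\le\zeta,\qquad
0\le\chi(t)\le\min(t^2,3\zeta|t|),\qquad
t^2\chi''(t)\le2\chi(t). \tag{10}
$$

The last inequality holds because $\chi''$ is nonincreasing in $|t|$. Define

$$
G_k(w)=\|\Pi_kw\|^2+\sum_{j\le k}\chi(\xi_j).
$$

The set $\{G_k\le1\}$ is a symmetric convex body. Let $s_k$ be the norm with this unit ball, and put $s=s_J$. The norm $s_k$ depends only on $v_1,\dots,v_k$.

**Lemma 2.**

1. *For all $w$, we have $\|\Pi_kw\|\le s_k(w)\le\|w\|$.*
2. *Away from the origin, $s_k$ is $C^2$, with $\|\nabla s_k\|\le1$ and $0\preceq\nabla^2s_k\preceq(8/s_k)I$.*
3. *If $w\ne0$ and $|\xi_j|\le\zeta\|\Pi_kw\|$ for all $j>k$, then $s$ and $s_k$ have the same value and gradient at $w$.*

*Proof.* Part 1 follows from $\|\Pi_kw\|^2\le G_k(w)\le\|w\|^2$. It also shows that the norm $s_k$ is 1-Lipschitz.

For $w\neq0$, let $\bar w=w/s_k(w)$, so that $G_k(\bar w)=1$. By convexity, $c:=\langle\nabla G_k(\bar w),\bar w\rangle\ge1$. The implicit function theorem therefore shows that $s_k$ is $C^2$. Differentiating $G_k(\bar w)=1$ twice along a unit vector $h$ gives

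$$
s_k'=\frac{\langle\nabla G_k(\bar w),h\rangle}{c},\qquad
s_k''=\frac{(h-s_k'\bar w)^\top\nabla^2G_k(\bar w)(h-s_k'\bar w)}{c\,s_k}. \tag{11}
$$

We have $0\preceq\nabla^2G_k\preceq2I$, and (10) gives $\bar w^\top\nabla^2G_k(\bar w)\bar w\le2G_k(\bar w)=2$. As $|s_k'|\le1$, the last numerator in (11) lies in $[0,8]$. This proves part 2.

Under the hypothesis of part 3, part 1 gives $|\langle v_j,\bar w\rangle|\le\zeta$ for all $j>k$. So $G_J$ and $G_k$ have the same value and gradient at $\bar w$. Hence $s(w)=s_k(w)$, and the gradients agree by (11). ∎

**The objective.** Let $\psi$ be the $C^2$ function with $\psi''(u)=\max(1-|u|,0)$ that vanishes for $u\le-1$. It is convex and satisfies $0\le\psi',\psi''\le1$. Also $\psi(u)\ge\max(u,0)$, with equality for $|u|\ge1$. For $\sigma>0$, define

$$
\Psi(t,\sigma)=\sigma\,\psi(2-t/\sigma).
$$

In both value and gradient, $\Psi$ agrees with $2\sigma-t$ when $t\le\sigma$, and with $0$ when $t\ge3\sigma$. With $u=2-t/\sigma$, we have $\partial_\sigma\Psi=\psi(u)+(2-u)\psi'(u)$. This expression increases from $0$ to $2$ on $[-1,1]$ and is constant on either side, so $0\le\partial_\sigma\Psi\le2$.

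For $1\le j\le J$, let

$$
\sigma_j(w)=a_j+a_j\,\psi\big(Bs(w)/a_j-2\big).
$$

This function is convex and equals $a_j$ whenever $Bs\le a_j$. In particular, it is $C^2$ everywhere, including at the origin. It also satisfies

$$
\sigma_j\ge\max(a_j,\,Bs-a_j)\ge Bs/2. \tag{12}
$$

The hard objective is

$$
f(w)=\frac\mu2\|w-w^*\|^2+\sum_{j=1}^Ja_j\Psi(t_j,\sigma_j),\qquad
w^*=\frac3{1-\rho}\sum_{j=1}^Ja_jv_j.
$$

**Lemma 3.** *The function $f$ is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. Its minimum is $f(w^*)=0$. The value $\Delta=f(0)$ does not depend on the $v_j$, and $\Delta\le\frac7{2\rho}\sum_{j=1}^Ja_j^2$.*

*Proof.* Let primes on $t_j$, $\sigma_j$ and $s$ denote derivatives along a fixed unit vector. The second derivative of the $j$-th summand in that direction is

$$
H_j=\frac{a_j}{\sigma_j}\,\psi''\Big(2-\frac{t_j}{\sigma_j}\Big)\Big(t_j'-\frac{t_j}{\sigma_j}\sigma_j'\Big)^2+a_j(\partial_\sigma\Psi)\,\sigma_j''\ \ge0.
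$$

This proves strong convexity. The first term vanishes unless $1\le t_j/\sigma_j\le3$, so

$$
H_j\le2(t_j')^2+18\frac{a_j}{\sigma_j}(\sigma_j')^2+2a_j\sigma_j''.
$$

Orthonormality gives $\sum_j(t_j')^2\le4$. If $a_j\ge Bs$, then $\sigma_j'=\sigma_j''=0$. If $a_j<Bs$, then Lemma 2 and (12) give

$$
\frac{a_j}{\sigma_j}(\sigma_j')^2\le2B^2\frac{a_j}{Bs},\qquad
a_j\sigma_j''\le B^2\,\mathbf 1\{Bs\le3a_j\}+\frac{8Ba_j}s\le11B^2\frac{a_j}{Bs}.
$$

The $a_j$ are geometric, so $\sum_{j:\,a_j<Bs}a_j\le Bs/(1-\rho)$. Consequently

$$
\sum_jH_j\le8+\frac{58B^2}{1-\rho}\le\frac{59B^2}{1-\rho}.
$$

Since $1-\rho\ge30\lambda/(1+30\lambda)$, we have $\rho/(1-\rho)^3\le(30\lambda)^{-3}$. The ratio of the smoothness constant to $\mu$ is thus at most

$$
1+\frac{177B^2\rho}{(1-\rho)^3}\le1+\frac{177\cdot64}{27000}\,\kappa\le1+\frac\kappa2\le\kappa.
$$

Next, (10) gives $G_J(Bw^*/a_J)\le9\zeta B/(a_J(1-\rho)^2)=1$. Hence $Bs(w^*)\le a_J$, and $\sigma_j(w^*)=a_j$ for every $j$. Also $t_j(w^*)\ge3a_j$, so $f(w^*)=0$. This is the minimum because $f\ge0$.

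Finally,

$$
\frac\mu2\langle v_j,w^*\rangle^2=\frac{3a_j^2}{2\rho}. \tag{13}
$$

Since $\Psi(0,a_j)=2a_j$, it follows that $f(0)=\big(\frac3{2\rho}+2\big)\sum_ja_j^2\le\frac7{2\rho}\sum_ja_j^2$. ∎

**What a query reveals.** For $1\le k<J$, call $w$ *$k$-blind* if

$$
|\xi_k|\le\frac B4\|\Pi_kw\|\qquad\text{and}\qquad|\xi_j|\le\zeta\|\Pi_kw\|\quad\text{for all }j>k. \tag{14}
$$

**Lemma 4.** *There is a differentiable function $f^{(k)}$, determined by $v_1,\dots,v_k$, that has the same value and gradient as $f$ at every $k$-blind point.*

*Proof.* Define $\sigma_{j,k}$ in the same way as $\sigma_j$, with $s_k$ in place of $s$. At a $k$-blind point, these two functions agree in value and gradient. This follows from Lemma 2 when $w\ne0$, and both equal $a_j$ near $w=0$.

For $j\ge k$, combining (14), $\zeta\le B/4$, Lemma 2 and (12) gives

$$
t_j\le\frac B2\|\Pi_kw\|\le\frac B2s(w)\le\sigma_j.
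$$

So the $j$-th summand agrees in value and gradient with $a_j(2\sigma_j-t_j)$. Now observe that

$$
-\sum_{j=k}^Ja_jt_j=-a_k\xi_k+\sum_{j=k+1}^J(a_{j-1}-a_j)\xi_j,\qquad
-\mu\langle w^*,w\rangle=-\sum_{j=1}^J(a_{j-1}-a_j)\xi_j.
$$

The terms with $j>k$ cancel. We may therefore take

$$
\begin{aligned}
f^{(k)}(w)={}&\frac\mu2\big(\|w\|^2+\|w^*\|^2\big)-a_k\xi_k-\sum_{j=1}^k(a_{j-1}-a_j)\xi_j\\
&+\sum_{j=1}^{k-1}a_j\Psi(t_j,\sigma_{j,k})+2\sum_{j=k}^Ja_j\sigma_{j,k}.
\end{aligned}
$$

Here $\|w^*\|$ is a deterministic constant, so $f^{(k)}$ depends only on $v_1,\dots,v_k$. ∎

*Proof of Theorem 3.* Fix the method's random seed. Consider a simulated run in which every query made under the $k$-th format is answered using $f^{(k)}$. If the method would violate its rules on these answers, stop it and output $0$. In this run:

- the $k$-th format is determined by $v_1,\dots,v_{k-1}$;
- all queries under that format are determined by $v_1,\dots,v_k$;
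- the output $\hat w$ is determined by $v_1,\dots,v_K$.

We bound the probabilities of three bad events in the simulated run.

*(a) A format approximates its new direction.* Condition on $v_1,\dots,v_{k-1}$, and let $(W,C)$ be the $k$-th format, if there is one. The vector $v_k$ is uniform on the unit sphere of the range of $\Pi_{k-1}$, which has dimension $d'=d-k+1$. Put $R=P+1$. For each $c\in C$, choose a subspace $Y_c$ of this range that has dimension $2R$ and contains $\Pi_{k-1}(W+\mathbb Rc)$.

With $\beta=d'/2-R$, the variable $\operatorname{dist}(v_k,Y_c)^2$ has the $\mathrm{Beta}(\beta,R)$ density

$$
\frac{\beta(\beta+1)\cdots(\beta+R-1)}{(R-1)!}\,u^{\beta-1}(1-u)^{R-1}.
$$

Integrating gives $\Pr[\operatorname{dist}(v_k,Y_c)\le4/B]\le d^R(4/B)^{d'-2R}$. Since $4/B=2^{-b-1}$, the probability that this happens for some $k$ and $c$ is at most

$$
K\,d^R\,2^{(b+1)(K+2R)}\,2^{-d}.
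$$

Outside this event, take any point $w$ represented by the $k$-th format. The vector $\Pi_{k-1}w$ lies in some $Y_c$. If it is nonzero, the sine of its angle with $v_k$ exceeds $4/B$. In either case,

$$
\|\Pi_kw\|\ge\frac4B\|\Pi_{k-1}w\|\ge\frac4B|\xi_k|.
$$

This is the first condition in (14). It holds for all represented points at once, and hence for adaptively chosen queries.

*(b) A query correlates with a later direction.* Conditional on $v_1,\dots,v_k$, the queries under the $k$-th format are fixed. For such a query and any $j>k$, we have $\mathbb E\xi_j^2=\|\Pi_kw\|^2/(d-k)$. By Markov's inequality and a union bound, the second condition in (14) fails for some query with probability at most $KMJ/(\zeta^2(d-K))$.

*(c) The output aligns with the hidden part of the solution.* Conditional on $v_1,\dots,v_K$, the vector $\Pi_Kw^*$ has a uniform direction in the range of $\Pi_K$. If $\Pi_K\hat w\ne0$, the squared cosine of their angle exceeds $1/2$ with probability at most $2/(d-K)$. Outside this event, and also if $\Pi_K\hat w=0$,

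$$
\|\hat w-w^*\|^2\ge\tfrac12\|\Pi_Kw^*\|^2.
$$

All three probabilities tend to zero as $d\to\infty$, so their sum is at most $0.1$ for large $d$, uniformly in the seed. Suppose none of the events occurs. Then every query under the $k$-th format is $k$-blind. By Lemma 4 and induction over the queries, the simulated run is the true run on $f$. Using (13) and Lemma 3, we conclude that

$$
f(\hat w)\ge\frac\mu4\|\Pi_Kw^*\|^2=\frac3{4\rho}\sum_{j=K+1}^Ja_j^2
\ge\frac3{4\rho}\cdot\frac45\,\rho^{2K}\sum_{j=1}^Ja_j^2
\ge\frac\Delta6\,\rho^{2K}.
$$

Since $\rho^{2K}=(1+30\lambda)^{-6K}$, the theorem follows. ∎

### A.4 Proof of Corollary 4

**Upper bound.** Start at $\tilde w_1=0$. If $\lambda\ge10^4$, then

$$
2^{b-3}=\sqrt\kappa\,\lambda^{3/2}/8\ge1+10\sqrt\kappa\,(1+\lambda).
$$

Theorem 1 therefore applies with $\gamma=1/(1+\lambda)$, and $\lceil\log(1/\epsilon)/\log(1+\lambda)\rceil$ centerings suffice.

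If $\lambda<10^4$, Theorem 2 with $p=3$ uses at most

$$
29\lceil16/\lambda\rceil\,\lceil\log_2(1/\epsilon)\rceil=O\big(\log(1/\epsilon)/\lambda\big)
$$

centerings in expectation. This has the required order because $\log(1+\lambda)\le\lambda$. In both cases, $P$ and $M$ are independent of $d$.

**Lower bound.** Suppose a method achieves expected gap at most $\epsilon\Delta$ with at most $\bar K$ centerings in expectation. Stop it, with output $0$, if it attempts more than $K=\lfloor4\bar K\rfloor$ centerings. By two applications of Markov's inequality, the stopped method has gap at most $4\epsilon\Delta$ with probability at least $1/2$ on every problem. Theorem 3 then forces

$$
4\epsilon\ge\tfrac16(1+30\lambda)^{-6K}.
$$

For $\epsilon\le10^{-3}$, we have $\log(1/(24\epsilon))\ge\frac12\log(1/\epsilon)$. Also, $\log(1+30\lambda)\le30\log(1+\lambda)$. Hence

$$
4\bar K\ge K\ge\max\left\{1,\ \frac{\log(1/\epsilon)}{360\log(1+\lambda)}\right\},
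$$

which matches the upper bound. ∎
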